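# The exact worst-case rate of approximate proximal algorithms with cutting planes for monotone variational inequalities in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximate proximal algorithm of Ceng, Lai and Yao when one cutting plane is added per iteration and all cuts are kept. The feasible set is bounded and is described by a Lipschitz convex function. Suppose that the operator is maximal monotone and satisfies a boundedness or interiority condition, that the errors vanish, and that the proximal parameters are bounded and not too small. We prove that all weak accumulation points of the iterates along a set of indices of density one are solutions. Neither compactness, paramonotonicity nor pseudomonotonicity is needed, and the exceptional indices cannot be removed in general. We then determine the worst-case rate. For exact steps with constant parameter $\lambda$, on a ball of radius $R$ where the operator is bounded by $U$, the smallest squared step among $N$ iterations is $(\pi+o(1))UR/(\lambda\log N)$ in the worst case. A bilinear saddle point operator gives the lower bound, whereas the rate for subdifferentials is polynomial. The positive results extend to Bregman functions.

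*Keywords:* Generalized variational inequalities; Monotone operators; Approximate proximal algorithms; Cutting planes; Hilbert's inequality

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $T:D(T)\subset H\to2^H$ is a monotone operator, and $\Omega\subset H$ is nonempty, closed and convex. The generalized variational inequality $\mathrm{GVI}(T,\Omega)$ asks for $x^*\in\Omega$ and $u^*\in T(x^*)$ with
$$\langle u^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega. \tag{1.1}$$

Outer approximation methods replace $\Omega$ by simpler sets $\Omega_n\supset\Omega$. Burachik, Lopes and Svaiter [1] analysed such methods for paramonotone and pseudomonotone operators. Ceng, Lai and Yao [2] proposed taking a single inexact proximal step on each $\Omega_n$, with parameters $\lambda_n\le M$, and proved weak convergence for the same class of operators.

Their theorem has two further hypotheses. One is asymptotic feasibility: all weak accumulation points of the iterates lie in $\Omega$. The other, condition (A1) of [2], is that some solution of (1.1) also solves every relaxed problem. For a linear objective this means that the first relaxation already has the correct optimal value. So [2] leaves open what the algorithm does when the cuts are actually needed, and how fast it does it.

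The usual tools do not settle this. Kelley's analysis of cutting planes [3] relies on compactness, and its quantitative form depends on the dimension [4]. Proximal methods with successive approximation [5] control the quality of the approximations in advance. Relaxed projection methods [6,7] use vanishing steps, which corresponds to $\lambda_n\to\infty$. Proximal bundle methods have dimension-free bounds [8], but these use null steps and an objective function. The recent methods of [9] for semi-infinite variational inequalities belong to a different, primal–dual family.

In this paper $\Omega$ is bounded and is described by a Lipschitz convex function, and each iteration adds one cut. We prove the following.

1. The mean squared step tends to zero at a dimension-free logarithmic rate, provided the selected operator values are bounded, the parameters $\lambda_n$ stay between two positive constants, and the errors are summable (Theorem 2.1).
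2. For maximal monotone $T$ satisfying a boundedness or interiority condition, all weak accumulation points along a set of density one are solutions, and so are those of the averages (Theorem 2.2). This is weaker than the conclusion of [2], and necessarily so (Example 2.1).
3. For exact steps with a constant parameter, the rate is optimal, including its leading constant $\pi$ (Theorem 3.1 and Corollary 3.1). The worst case occurs for the operator $(p,q)\mapsto(-q,p)$, with a uniform Slater condition. The algorithm then needs $\exp(\Theta(\varepsilon^{-2}))$ iterations to reduce the constraint violation to $\varepsilon$. For subdifferentials, polynomially many suffice (Remark 2.1).

The lower bound concerns this algorithm, not the intrinsic difficulty of (1.1), and the instance depends on the number of iterations.

The main idea is to test the inequality of step $k$ against every later iterate $x_n$ with a weight of order $1/(n-k)$, and then to apply a form of Hilbert's inequality. The source of the logarithm and of $\pi$ is the classical growth of triangular truncation of matrices; see Kwapień and Pełczyński [10] and Angelos, Cowen and Narayan [11]. We do not know of an earlier use of it for this algorithm.

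We write $\mathcal N_C$ for the normal cone of $C$, and we use two known results.

**Proposition 1.1** ([12,13]). *Let $T$ be maximal monotone.*

(i) *$T$ is bounded on a neighbourhood of each interior point of $D(T)$.*

(ii) *If $C$ is closed and convex and $C\cap\operatorname{int}D(T)\ne\emptyset$, then $T+\mathcal N_C$ is maximal monotone. In particular, $\bar x\in C$ solves $\mathrm{GVI}(T,C)$ whenever $\langle v,y-\bar x\rangle\ge0$ for all $y\in C$ and $v\in T(y)$.*

A set $I\subset\mathbb N$ has *density one* if $|I\cap[1,N]|/N\to1$.

**Proposition 1.2** (Koopman and von Neumann; see [14, Theorem 1.20]). *A bounded nonnegative sequence has Cesàro means tending to zero if and only if it tends to zero along a set of density one.*

## 2. Approximate proximal algorithm with cutting planes for GVI(T, Ω)

We work under the following standing conditions.

**(B1)** $X$ is a closed convex subset of $\{x:\|x\|\le R\}$, the function $g:H\to\mathbb R$ is convex and $G$-Lipschitz, and $\Omega=\{x\in X:g(x)\le0\}\neq\emptyset$.

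**(B2)** $0<\lambda_n\le M$, $\varepsilon_n\ge0$ and $e_n\in H$ for all $n$.

Every bounded closed convex set has the form (B1), with $g$ its distance function.

**Algorithm 2.1.** *Initialization.* Choose $x_0\in X$ and put $\Omega_0=X$.

*Iterations.* For $n=1,2,\dots$, choose $\xi_{n-1}\in\partial g(x_{n-1})$ and put
$$\Omega_n=\{x\in\Omega_{n-1}:\ g(x_{n-1})+\langle\xi_{n-1},x-x_{n-1}\rangle\le0\}.$$
Find $x_n\in\Omega_n$ and $u_n\in T(x_n)$ such that
$$\langle\lambda_n(x_{n-1}-x_n+e_n)-u_n,\ x_n-x\rangle\ge-\varepsilon_n,\qquad\forall x\in\Omega_n. \tag{AP$_n$}$$

The subproblem is that of [2]. We call the algorithm *exact* if $e_n=0$ and $\varepsilon_n=0$ for all $n$. Set
$$\eta_n=2R\|e_n\|+\frac{\varepsilon_n}{\lambda_n},\qquad t_N=\sum_{k=1}^N\frac1{\lambda_k}.$$
Then (AP$_n$) gives
$$\lambda_n^{-1}\langle u_n,x-x_n\rangle\ge\langle x_{n-1}-x_n,x-x_n\rangle-\eta_n,\qquad\forall x\in\Omega_n. \tag{2.1}$$
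Since $x_n$ satisfies the last cut, $g(x_{n-1})\le G\|x_n-x_{n-1}\|$. Together with $\Omega\subset\Omega_n$, this yields
$$g(x_n)\le2G\|x_n-x_{n-1}\|,\qquad
\inf_{x\in\Omega}\langle u_n,x-x_n\rangle\ge-M\big(2R\|x_n-x_{n-1}\|+\eta_n\big). \tag{2.2}$$
Thus a short step certifies both approximate feasibility and an approximate form of (1.1).

**Lemma 2.1.** *Let $N\ge3$. For $1\le k,n\le N$, suppose that $\|x_k\|\le R$, $\|u_k\|\le U$, $0<\lambda_k\le M$ and $\langle u_n-u_k,x_n-x_k\rangle\ge0$. Let $\eta_k\ge0$ and $\sigma_k,d_{n,k}\in[0,K]$ be numbers with*
$$\lambda_k^{-1}\langle u_k,x_n-x_k\rangle\ge\sigma_k-\eta_k+d_{n,k}-d_{n,k-1},\qquad1\le k<n\le N. \tag{2.3}$$
*Then*
$$\sum_{k=1}^N(\sigma_k-\eta_k)\le t_N\,\frac{\frac\pi2UR+(UR+3KM)/\log N}{\log N-2\log\log N}.$$

**Proof.** Put $\tau_k=1/\lambda_k$, $t_0=0$ and $I_k=(t_{k-1},t_k]$. Let $x(t)=x_k$ and $u(t)=u_k$ on $I_k$, and let both functions vanish outside $(0,t_N]$. For $0<a<b$ define the odd kernel
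$$w(t)=\operatorname{sgn}(t)\int_{1/b}^{1/a}e^{-\xi|t|}\,d\xi,\qquad\text{and put}\quad V(r)=\int_r^\infty w(t)\,dt\quad(r\ge0).$$
On $(0,\infty)$, $w$ is positive, decreasing and at most $1/a$. Moreover,
$$\Lambda:=V(0)=\log\frac ba,\qquad\int_0^\infty V=b-a,\qquad
|\hat w(\omega)|=\int_{1/b}^{1/a}\frac{2|\omega|\,d\xi}{\xi^2+\omega^2}\le\pi .$$
We estimate from both sides the quantity
$$J=\iint_{0<s<t<t_N}w(t-s)\langle u(s),x(t)-x(s)\rangle\,ds\,dt .$$

*Upper estimate.* By monotonicity,
$$2\langle u(s),x(t)-x(s)\rangle\le\langle u(s)+u(t),x(t)-x(s)\rangle .$$
As $w$ is odd, it follows that
$$2J\le\iint_{(0,t_N)^2}w(t-s)\langle u(s),x(t)-x(s)\rangle\,ds\,dt .$$
By Plancherel's theorem, the part containing $\langle u(s),x(t)\rangle$ is at most $\pi\|u\|_{L^2}\|x\|_{L^2}\le\pi URt_N$. For the other part, note that $\int_0^{t_N}w(t-s)\,dt=V(s)-V(t_N-s)$, so this part is at most $2URb$ in absolute value. Hence
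$$J\le\tfrac\pi2URt_N+URb. \tag{2.4}$$

*Lower estimate.* For $k<n$ put
$$c_{kn}=\frac1{\tau_k}\int_{I_k}\int_{I_n}w(t-s)\,dt\,ds .$$
Then $J=\sum_{k<n}c_{kn}\tau_k\langle u_k,x_n-x_k\rangle$, and we apply (2.3) to each term.

For fixed $n$, the numbers $c_{kn}$ are nondecreasing in $k$ and at most $\tau_n/a$. Summation by parts gives
$$\sum_{k=1}^{n-1}c_{kn}(d_{n,k}-d_{n,k-1})\ge-K\tau_n/a .$$
Next, $\Lambda_k:=\sum_{n>k}c_{kn}$ satisfies
$$0\le\Lambda-\Lambda_k=\frac1{\tau_k}\int_{I_k}\Big(\int_0^{t_k-s}w+V(t_N-s)\Big)ds\le\frac{\tau_k}a+M\int_{I_k}V(t_N-s)\,ds .$$
Thus $\sum_k(\Lambda-\Lambda_k)\le t_N/a+Mb$. Since $\sigma_k-\eta_k\le K$, we obtain
$$J\ge\Lambda\sum_{k=1}^N(\sigma_k-\eta_k)-\frac{2Kt_N}a-KMb. \tag{2.5}$$

Combine (2.4) and (2.5) with $a=(t_N/N)\log N$ and $b=t_N/\log N$, and use $N\le Mt_N$. ∎

**Theorem 2.1.** *Assume (B1) and (B2), and let $T$ be monotone. If the sequence generated by Algorithm 2.1 satisfies $\|u_n\|\le U$ for all $n$, then for $N\ge3$*
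$$\frac1N\sum_{k=1}^N\|x_k-x_{k-1}\|^2\le\frac{t_N}N\cdot\frac{\pi UR+(2UR+12MR^2)/\log N}{\log N-2\log\log N}+\frac2N\sum_{k=1}^N\eta_k. \tag{2.6}$$

**Proof.** For $n>k$ we have $x_n\in\Omega_n\subset\Omega_k$. Take $x=x_n$ in (2.1) at step $k$, and use
$$2\langle x_{k-1}-x_k,x_n-x_k\rangle=\|x_k-x_{k-1}\|^2+\|x_n-x_k\|^2-\|x_n-x_{k-1}\|^2 .$$
This gives (2.3) with $\sigma_k=\frac12\|x_k-x_{k-1}\|^2$, $d_{n,k}=\frac12\|x_n-x_k\|^2$ and $K=2R^2$. Apply Lemma 2.1. ∎

**Remark 2.1.** Suppose in addition that $u_n\in\partial f(x_n)$ for a convex function $f$. After subtracting a constant, $|f(x_n)|\le UR$ for $1\le n\le N$. The subgradient inequality then improves (2.4) to
$$J\le\int_0^{t_N}f(x(t))\big(V(t_N-t)-V(t)\big)dt\le2URb .$$
With $a=t_N/\sqrt N$ and $b=2a$ in (2.5), the exact algorithm with constant parameter has mean squared step $O(N^{-1/2})$.

For convergence we add one condition, which holds for instance if $\inf\lambda_n>0$ and the errors tend to zero.

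**(B3)** $t_N=o(N\log N)$, $e_n\to0$ and $\varepsilon_n/\lambda_n\to0$.

**Theorem 2.2.** *Assume (B1)–(B3), and let $T$ be maximal monotone. Suppose that either*

(i) *$X\subset\operatorname{int}D(T)$ and $T(X)$ is bounded, or*

(ii) *$\Omega\cap D(T)$ has an interior point.*

*Then Algorithm 2.1 is well defined, and every sequence that it generates has the following properties.*

(a) *The sequence $\{u_n\}$ is bounded, so (2.6) applies.*

(b) *There is a set $I$ of density one along which $\|x_n-x_{n-1}\|\to0$ and $\max\{g(x_n),0\}\to0$. Every weak accumulation point of $\{x_n\}_{n\in I}$ solves $\mathrm{GVI}(T,\Omega)$.*

(c) *Every weak accumulation point of $\bar x_N=\frac1N\sum_{n=1}^Nx_n$ solves $\mathrm{GVI}(T,\Omega)$.*

*In particular, if the solution is unique, both $\{x_n\}_{n\in I}$ and $\{\bar x_N\}$ converge weakly to it.*

**Proof.** In both cases $\Omega$ meets $\operatorname{int}D(T)$. So $T+\mathcal N_{\Omega_n}$ is maximal monotone, and its resolvent provides a solution of (AP$_n$).

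(a) Only case (ii) needs an argument. By Proposition 1.1(i), there is a closed ball in $\Omega\cap D(T)$, with centre $\hat x$ and radius $\rho>0$, on which $T$ is bounded by some $U_0$. For $x$ in this ball, (2.2) and monotonicity give
$$-M\big(4R^2+\sup_k\eta_k\big)\le\langle u_n,x-x_n\rangle\le2RU_0 .$$
If $u_n\neq0$, take $x=\hat x\pm\rho u_n/\|u_n\|$ and subtract. This bounds $2\rho\|u_n\|$ independently of $n$.

(b) By (B3), the right-hand side of (2.6) tends to zero. Proposition 1.2 gives a set $I$ of density one along which the steps tend to zero. By (2.2) and monotonicity, for all $y\in\Omega$ and $v\in T(y)$,
$$g(x_n)\le2G\|x_n-x_{n-1}\|,\qquad
\langle v,y-x_n\rangle\ge-M\big(2R\|x_n-x_{n-1}\|+\eta_n\big). \tag{2.7}$$
Let $\bar x$ be a weak accumulation point along $I$. Then $\bar x\in X$, and $g(\bar x)\le0$ by weak lower semicontinuity. Also $\langle v,y-\bar x\rangle\ge0$ for all such $y$ and $v$. By Proposition 1.1(ii), $\bar x$ is a solution.

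(c) Average (2.7) over $n\le N$, use the convexity of $g$, and argue as in (b). ∎

The next example shows that the exceptional indices in (b) can carry infeasible accumulation points. It also shows that (b) and (c) cannot assert convergence to a single solution. The operator is constant, hence paramonotone and pseudomonotone. Delaying the method with fresh coordinates is the familiar device of oracle lower bounds [15].

**Example 2.1.** Write the points of $H=\mathbb R^3\times(\ell^2)^3$ as $(t,s,y,p,q,z)$. Let $T\equiv(1,0,\dots,0)$ and $\lambda_n=1$. An exact step lowers $t$ by one and projects onto $\Omega_n$. Let $X$ be given by
$$|t|,|s|\le1,\qquad0\le y\le2,\qquad p,q\ge0,\qquad\|p\|,\|q\|,\|z\|\le22,$$
and let $x_0=(-1,0,\dots,0)$.

We first prescribe the cuts and then construct $g$. Put $\delta_j=100^{-j}$. Stage $j\ge1$ starts with $t=-\delta_{j-1}$, $y=0$ and $p=q=0$, and imposes the following cuts, one per iteration.

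1. The cut $t\ge-\delta_j\big(30+(-1)^js+p_j\big)$. The bracket lies in $[29,53]$ on $X$, so this cut dominates all earlier lower bounds on $t$.
2. The cuts $z_k\ge2^{-k}$ for successive unused $k$. During these steps cut 1 is active, with multiplier at least $1-53\delta_j>0$. So $(-1)^js$ and $p_j$ increase by at least a fixed positive amount per step until they reach $1$ and $22$. We continue until this has happened and at least three quarters of all iterates so far have $s=(-1)^j$.
3. The cut $t\ge-\delta_j$. For the rest of the stage, $t=-\delta_j$ and only $(p_j,y,q_j)$ moves, by projection, starting from $(22,0,0)$.
4. The cut $p_j\le y+3q_j$. The triple becomes $(20,2,6)$.
5. The cut $y+q_j\le2$. The triple becomes $(6,0,2)$, because
$$(14,2,4)=14(1,-1,-3)+46(0,1,1)+30(0,-1,0).$$
6. The cut $p_j\le0$, followed by $q_j\le0$. The triple becomes $(0,0,2)$ and then $(0,0,0)$.

Write the cut imposed after $x_n$ as $h_n\le0$, where $h_n$ is the difference of its two sides. Then $h_n(x_n)>0$, and $h_k(x_n)\le0$ for $k<n$. Put $\kappa_n=1$ for cuts of type 5. For all other cuts, choose $\kappa_n\in(0,1]$ recursively so that
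$$\kappa_n\sup_Xh_n\le\tfrac12\min\big(\{1\}\cup\{\kappa_kh_k(x_k):k<n\}\big).$$
Let $g=\max\{y-1,\ \sup_n\kappa_nh_n\}$. This function is convex and Lipschitz, and $\Omega\ne\emptyset$.

The function $y-1$ and the functions of type 5 are nonpositive at all iterates except those produced by cut 4. At such an iterate $y-1=1$, while the next cut has value $6$. Hence $\kappa_nh_n$ is the linearization of $g$ at $x_n$ for every $n$, and we have described a run of Algorithm 2.1. The hypotheses of Theorem 2.2 hold, with case (i).

The iterates produced by cut 4 have $y=2$, whereas $y\le1$ on $\Omega$. So the run is not asymptotically feasible. By the stopping rule in item 2, the coordinate $s$ converges neither along a set of density one nor in the mean.

The function $g$ in this example has no Slater point. We do not know whether a Slater condition makes the whole sequence asymptotically feasible.

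## 3. The exact worst-case rate

We now show that (2.6) is asymptotically optimal. The slow orbit will be the sequence $x_n(\theta)=e^{in\theta}$ in a space $L^2(\mu)$. The next lemma provides $\mu$.

**Lemma 3.1.** *Let $\lambda>0$ and $0<\gamma<\pi$. There is $\zeta>0$ such that for every large $N$ there exist a number $\delta$ with*
$$\frac{\pi-\gamma}{2\log N}<\delta\le\frac{\pi}{2\log N},$$
*numbers $\beta_1>\dots>\beta_N>2\delta$, and a positive measure $\mu$ on $(-\pi,\pi]$ with total mass at most $1$ and $\mu(\{0\})=\zeta$, having the following property. If $\int e^{ij\theta}d\mu=C(j)+iS(j)$ with $C(j)$ and $S(j)$ real, then*
$$\lambda\big(C(j+1)-C(j)\big)+\delta-S(j)=
\begin{cases}0,&0\le j\le N,\\ \beta_{-j},&-N\le j\le-1.\end{cases} \tag{3.1}$$

**Proof.** *Step 1: the construction.* Choose $\kappa,\zeta\in(0,\frac12)$ so small that $4\lambda\kappa<\pi/2$ and
$$c:=\frac{2}{(2-\kappa)(\pi/2-4\lambda\kappa)}\le1,\qquad\frac{1-2\zeta}c>\frac{\pi-\gamma}2 .$$
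This is possible because $c\downarrow2/\pi$ as $\kappa\downarrow0$. Put $\delta=(1-2\zeta)/(c\log N)$.

Let $\nu$ be the measure on $[1/N,\kappa]$ with density $c/r$, an atom of mass $16$ at $1/N$, and an atom of mass $m$ at $\kappa$. We choose $m$ so that
$$\lambda\int r\,d\nu(r)=1 .$$
Since $\lambda c\kappa<\frac12$, we have $0<m\le1/(\lambda\kappa)$ for large $N$. The total mass of $\nu$ is at most $c\log N+16+1/(\lambda\kappa)$.

Let $\chi_j$ be the proportion of the integers $N,\dots,2N-1$ that are at least $j$. Thus $\chi_j=1$ for $j\le N$. Define
$$A(\theta)=\sum_{j\in\mathbb Z}\Big(\int(1-r)^{|j|}d\nu\Big)\cos j\theta,\qquad
B(\theta)=2\sum_{j\ge1}\Big(\chi_j-\lambda\int r(1-r)^jd\nu\Big)\sin j\theta .$$
Let $\mu$ have density $\delta(A+B)/(2\pi)$ and an atom of mass $\zeta$ at $0$. Then $C$ is even, $S$ is odd, and
$$C(j)=\zeta+\delta\int(1-r)^{|j|}d\nu,\qquad
S(j)=\delta\Big(\chi_j-\lambda\int r(1-r)^jd\nu\Big)\quad(j\ge1).$$
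Substitution gives (3.1) with
$$\beta_j=2\delta+\lambda\delta\int r^2(1-r)^{j-1}d\nu,$$
and these numbers decrease strictly. The total mass is $C(0)\le1-\zeta+O(1/\log N)$, which is at most $1$ for large $N$.

*Step 2: positivity of $\mu$.* As $A$ is even and $B$ is odd, it suffices to prove $|B|\le A$ on $(0,\pi]$. Put
$$\omega=2\sin(\theta/2),\qquad Q=r^2+(1-r)\omega^2,\qquad P(\theta)=2\sum_{j\ge1}\chi_j\sin j\theta .$$
Summing the geometric series gives
$$A=\int\frac{r(2-r)}Q\,d\nu,\qquad
B=P-\lambda\sin\theta\int\frac{2r(1-r)}Q\,d\nu. \tag{3.2}$$
Clearly $|P|\le4N$. Averaging the identity
$$2\sum_{j=1}^k\sin j\theta=\frac{\cos(\theta/2)-\cos((k+\frac12)\theta)}{\sin(\theta/2)}$$
over $N\le k<2N$ gives
$$\Big|P-\cot\frac\theta2\Big|=\frac{|\sin2N\theta-\sin N\theta|}{2N\sin^2(\theta/2)}\le\frac4{N\omega^2}.$$
Since $2\sin\theta=\omega^2\cot(\theta/2)$ and $\lambda\int r\,d\nu=1$, we can also write
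$$B=\Big(P-\cot\frac\theta2\Big)+B_0,\qquad B_0=\lambda\cot\frac\theta2\int\frac{r^3}Q\,d\nu .$$
From $\cot(\theta/2)\le2/\omega$, $r^2\le Q$ and $r\le\kappa$ we obtain
$$0\le B_0\le\min\Big\{\frac2\omega,\ \frac{2\lambda\kappa^2}\omega A\Big\}.$$
The atom at $1/N$ contributes to $A$ at least $8N$ if $\omega\le1/N$, and at least $8/(N\omega^2)$ if $\omega\ge1/N$. There are three cases.

- If $\omega\le1/N$, then (3.2) gives $|B|\le4N+\lambda\omega A$. This is at most $A$ when $N\ge2\lambda$.
- If $\omega\ge\max\{1/N,4\lambda\kappa^2\}$, then $|B|\le4/(N\omega^2)+A/2\le A$.
- If $1/N\le\omega\le4\lambda\kappa^2$, we also use the density of $\nu$:
$$\begin{aligned}
A&\ge\frac8{N\omega^2}+c(2-\kappa)\int_{1/N}^\kappa\frac{dr}{r^2+\omega^2}\\
&\ge\frac8{N\omega^2}+\frac{c(2-\kappa)}\omega\Big(\frac\pi2-\frac\omega\kappa-\frac1{N\omega}\Big)
\ \ge\ \frac2\omega+\frac6{N\omega^2}\ \ge\ |B| .
\end{aligned}$$

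Hence $\mu$ is positive. ∎

**Theorem 3.1.** *Let $H=\ell^2\times\ell^2$, let $X$ be its closed unit ball, and let $T(p,q)=(-q,p)$. Fix $\lambda>0$ and $0<\gamma<\pi$. There is $c_0>0$ such that for every large $N$ there exist $x_0\in X$ and a $1$-Lipschitz function $g$, a maximum of $N$ affine functions, with the following properties. The first $N$ iterations of the exact Algorithm 2.1 with $\lambda_n=\lambda$ are uniquely determined, and*

(a) $\|x_n-x_{n-1}\|^2>\dfrac{\pi-\gamma}{\lambda\log N}$ *for $1\le n\le N$;*

(b) $\operatorname{dist}(x_n,\Omega)\ge g(x_n)>\dfrac{c_0}{\sqrt{\log N}}$ *for $1\le n<N$;*

(c) *every convex combination of $x_0,\dots,x_{N-1}$ is at distance greater than $c_0/\log N$ from $\Omega$;*

(d) *$g(\hat x)\le-c_0$ for some $\hat x$ with $\|\hat x\|=\frac12$.*

*The same statements hold for $T_\alpha=(T+\alpha I)/\sqrt{1+\alpha^2}$ if $\alpha>0$ is small enough, depending on $N$.*

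The operator $T$ belongs to the bilinear saddle function $-\langle p,q\rangle$. The operators $T_\alpha$ are bounded, linear and strongly monotone, so they are paramonotone and pseudomonotone.

**Proof.** Take $\mu$ from Lemma 3.1. Identify $H$ with the complex space $L^2(\mu)$, equipped with the real part of its inner product, so that $T$ is multiplication by $i$. Put $x_n(\theta)=e^{in\theta}$. Then $x_n\in X$ and
$$\langle x_n,x_{n+j}\rangle=C(j),\qquad\langle Tx_n,x_{n+j}\rangle=S(j).$$
The case $j=0$ of (3.1) says that $\lambda(C(0)-C(1))=\delta$. Hence
$$\|x_n-x_{n-1}\|^2=2\delta/\lambda. \tag{3.3}$$
We shall choose $g$ so that these points are the iterates.

*The cuts.* For $1\le n\le N$ let
$$v_n=\lambda(x_{n-1}-x_n)-Tx_n,\qquad\phi_n(x)=\langle v_n,x-x_n\rangle .$$
The value $\phi_n(x_{n+j})$ is the left-hand side of (3.1). Therefore, for $0\le k\le N$,
$$\phi_n(x_k)=0\quad(k\ge n),\qquad\phi_n(x_k)=\beta_{n-k}\quad(k<n). \tag{3.4}$$
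Put $\varrho=1-\sqrt\delta$ and $\Gamma=\|v_{n+1}-\varrho v_n\|$. Since $v_{n+1}=e^{i\theta}v_n$, neither $\Gamma$ nor $\|v_n\|$ depends on $n$. We have $0<\|v_n\|\le2\lambda+1$, and (3.3) gives
$$\sqrt\delta\,\|v_n\|\le\Gamma\le\|v_{n+1}-v_n\|+\sqrt\delta\,\|v_n\|\le K_\lambda\sqrt\delta,$$
where $K_\lambda=(2\lambda+1)(1+\sqrt{2/\lambda})$. Define
$$\ell_0=\frac{\sqrt\delta}\Gamma\phi_1,\qquad
\ell_n=\frac{\phi_{n+1}-\varrho\phi_n}\Gamma\quad(1\le n<N),\qquad
g=\max_{0\le n<N}\ell_n .$$
Each $\ell_n$ is $1$-Lipschitz, and so is $g$. By (3.4),
$$\ell_k(x_n)=0\quad(k<n),\qquad
\ell_0(x_0)=\frac{\sqrt\delta\,\beta_1}\Gamma,\qquad
\ell_n(x_n)=\frac{\beta_1}\Gamma\quad(n\ge1).$$
For $k>n$, since the $\beta_j$ decrease strictly,
$$\ell_k(x_n)=\frac{\beta_{k-n+1}-\varrho\beta_{k-n}}\Gamma<\frac{\sqrt\delta\,\beta_1}\Gamma .$$
So for $0\le n<N$, $\ell_n$ is the only piece attaining the maximum at $x_n$. The cut generated at $x_n$ is therefore $\ell_n\le0$.

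*The iterates.* Suppose that the algorithm has produced $x_0,\dots,x_{n-1}$. Then
$$\Omega_n=\{x\in X:\ell_k(x)\le0\text{ for all }k<n\},$$
and this set contains $x_n$. The recursion $\phi_{k+1}=\varrho\phi_k+\Gamma\ell_k$ shows that $\phi_n$ is a positive combination of $\ell_0,\dots,\ell_{n-1}$. Hence $\phi_n\le0$ on $\Omega_n$, which is exactly (AP$_n$) without errors. That problem is strongly monotone, so $x_n$ is its only solution. By induction, $x_1,\dots,x_N$ are the iterates.

*The estimates.* Statement (a) follows from (3.3). For (b), we have $g(x_n)=\beta_1/\Gamma>2\sqrt\delta/K_\lambda$, and $g$ is $1$-Lipschitz. For (c), note that $\phi_N>2\delta$ on the convex hull by (3.4), while $\phi_N\le0$ on $\Omega$ and $\|v_N\|\le2\lambda+1$.

For (d), let $\hat x=i\mathbf 1_{\{0\}}/(2\sqrt\zeta)$, which has norm $\frac12$. Since $v_n(0)=-i$ and $\langle v_n,x_n\rangle=-\delta$, for large $N$ we get
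$$\phi_n(\hat x)=\delta-\sqrt\zeta/2\le-\sqrt\zeta/4 .$$
Consequently $\ell_n(\hat x)\le-\sqrt\zeta/(4K_\lambda)$ for every $n$. All four statements now follow with a constant $c_0$ independent of $N$.

*The perturbed operator.* Let $x_n^\alpha$ be the iterates for $T_\alpha$, with the same $x_0$ and $g$. As long as the two runs use the same sets $\Omega_n$, strong monotonicity of the subproblems gives
$$\|x_n^\alpha-x_n\|\le\|x_{n-1}^\alpha-x_{n-1}\|+\|T_\alpha-T\|/\lambda .$$
The maximizing piece of $g$ at each of $x_0,\dots,x_{N-1}$ is unique. So for small $\alpha$ the two runs generate the same first $N$ cuts, and the strict inequalities (a)–(c) persist. ∎

**Corollary 3.1.** *Fix $R,U,\lambda>0$. Let $\mathcal R_N$ be the supremum of $\min_{1\le n\le N}\|x_n-x_{n-1}\|^2$ over all exact runs of Algorithm 2.1 with $\lambda_n=\lambda$, in any Hilbert space, such that (B1) holds and $T$ is monotone and bounded by $U$ on $X$. Then*
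$$\lim_{N\to\infty}\mathcal R_N\log N=\frac{\pi UR}\lambda .$$
*The limit is the same if $T$ is required to be linear and skew, or linear, paramonotone and pseudomonotone.*

**Proof.** The upper bound is (2.6) with $t_N/N=1/\lambda$. For the lower bound, apply Theorem 3.1 with parameter $\lambda R/U$, dilate the instance by $R$, and multiply the operator by $U/R$. Then let $\gamma\to0$. ∎

Equivalently, the worst-case number of iterations needed to obtain a step of length at most $\varepsilon$ is
$$\exp\Big((\pi+o(1))\frac{UR}{\lambda\varepsilon^2}\Big)\qquad(\varepsilon\to0).$$
For fixed $R,U,\lambda,G$, (2.2) and Theorem 3.1(b) show that the worst-case number needed to reach $g(x_n)\le\varepsilon$ with $n\ge1$ is $\exp(\Theta(\varepsilon^{-2}))$. By Theorem 3.1(c), no averaging of the iterates makes this number polynomial.

## 4. Extension to the Bregman function-based algorithm

Let $h:H\to\mathbb R$ be convex and differentiable, and put
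$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$
Following [2], we assume:

**(B4)** $D_h(x,y)\ge\frac12\|x-y\|^2$ on $X\times X$, and $\nabla h$ is uniformly continuous on $X$.

Since $X$ is bounded and convex, $\nabla h$ is bounded on $X$. Hence $K_h=\sup_{X\times X}D_h$ is finite.

**Algorithm 4.1.** Proceed as in Algorithm 2.1, with (AP$_n$) replaced by
$$\langle\lambda_n(\nabla h(x_{n-1})-\nabla h(x_n)+e_n)-u_n,\ x_n-x\rangle\ge-\varepsilon_n,\qquad\forall x\in\Omega_n. \tag{BAP$_n$}$$

**Theorem 4.1.** *Assume (B4) and the hypotheses of Theorem 2.2. Every sequence generated by Algorithm 4.1 has the following properties. The number $U=\sup_n\|u_n\|$ is finite, and for $N\ge3$*
$$\frac1N\sum_{k=1}^ND_h(x_k,x_{k-1})\le\frac{t_N}N\cdot\frac{\frac\pi2UR+(UR+3K_hM)/\log N}{\log N-2\log\log N}+\frac1N\sum_{k=1}^N\eta_k .$$
*Conclusions (b) and (c) of Theorem 2.2 also hold.*

**Proof.** The first inequality in (2.2) is unchanged. The second holds with $\|\nabla h(x_n)-\nabla h(x_{n-1})\|$ in place of the step length. This quantity is bounded, so the proof of Theorem 2.2(a) shows that $U<\infty$.

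The three-point identity [16] reads
$$\langle\nabla h(x_{k-1})-\nabla h(x_k),x_n-x_k\rangle=D_h(x_k,x_{k-1})+D_h(x_n,x_k)-D_h(x_n,x_{k-1}).$$
Taking $x=x_n$ in (BAP$_k$) therefore gives (2.3) with $\sigma_k=D_h(x_k,x_{k-1})$, $d_{n,k}=D_h(x_n,x_k)$ and $K=K_h$. Lemma 2.1 yields the stated estimate.

By (B3), (B4) and Proposition 1.2, both $\|x_n-x_{n-1}\|$ and $\|\nabla h(x_n)-\nabla h(x_{n-1})\|$ tend to zero along a set of density one, and hence in the mean. The proofs of Theorem 2.2(b) and (c) now apply. ∎

The choice $h=\frac12\|\cdot\|^2$ and Corollary 3.1 show that the constant $\pi/2$ cannot be lowered.
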